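\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\mW{\mathbb{W}}
\def\cG{\mathcal{G}}
\def\vz{\varepsilon}
\def\bone{\mathbf{1}}
\def\sgn{\operatorname{sgn}}

\begin{document}
\title{On Poisson approximation of whole paths:\\ bounded errors and sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} We couple the partial sums of $n$ indicators with a Poisson process of the same mean and study the largest difference between the two paths. Suppose that the total mean is $\lambda\ge1$, that each success probability is at most $\vz\le1/4$, and that the past never changes the expected number of future successes by more than $\vz$. Then the difference can be made $O(1+\vz\sqrt\lambda)$ in $L^r$, for each fixed finite $r$, and $O(1+\vz^2\sqrt\lambda)$ in probability. Neither bound contains a logarithm, and independent trials show that both orders are sharp. For independent trials with a common success probability $p\to0$ and a fixed integer $K\ge0$, the paths can be kept within distance $K$ with probability tending to one if and only if $np^{\min(2K+2,5)}\to0$.

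\section{Framework and introduction}

Poisson approximation is much more accurate than a trial-by-trial comparison suggests. For $n$ independent trials with success probability $p$, matching each trial with its own Poisson variable produces about $np^2$ discrepancies. Thanks to Stein's factors, the total count is nevertheless within $O(p)$ of the Poisson law in total variation \cite{BH84}, and within $O(p\sqrt{np})$ in $L^1$-Wasserstein distance \cite{BX06}. Liao, Ma and Xia \cite{LMX} studied how much of this gain survives for a single count when the transportation cost is non-linear. This paper treats the same question for the whole counting process, where one coupling has to serve all times at once.

Let $X_1,\dots,X_n$ be indicators with $\EE X_i=p_i$, and put $S_k=\sum_{i\le k}X_i$, $t_k=\sum_{i\le k}p_i$ and $\lambda=t_n$. Let $\Pi$ be a Poisson process of unit rate. For $1\le r<\infty$ and integers $K\ge0$, define
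$$
D=\max_{k\le n}|S_k-\Pi(t_k)|,\qquad \mW_r=\inf\,(\EE D^r)^{1/r},\qquad d_K=\inf\PP(D>K),
$$
where the infima run over all couplings of $(X_i)$ and $\Pi$. Thus $\mW_r$ is the $L^r$-Wasserstein distance on paths with the uniform metric, and $d_K$ is the transportation cost that ignores errors of size at most $K$.

The quantity $d_0$ is the total variation distance. For independent trials, Le Cam's inequality \cite{LC60} gives $d_0\le\sum p_i^2$, and no Stein factor can be inserted. Versions for dependent trials are in \cite{S75,B83}. Barbour and Brown \cite{BB92} recover a factor for point processes by passing to a metric that averages over the points. The distance $d_K$ was studied for a single binomial count by Ruzankin \cite{R01}, and for the paths of independent trials by Ruzankin and Borisov \cite{RB20}, which is the closest earlier work. We know of no earlier bound that keeps $\mW_r$ bounded, or makes $d_K$ small for a fixed $K$, once $np^2\to\infty$. The trial-by-trial coupling then has error of order $\sqrt{np^2}$. Passing through a Brownian motion as in \cite{KMT} costs an additive term of order $\log\lambda$.

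The main estimates are as follows.

\begin{thm}\label{main}
Let $\lambda\ge1$ and $0<\vz\le1/4$. Suppose that, for every $k\le n$,
\begin{equation}\label{H}
p_k\le\vz\qquad\text{and}\qquad\Big|\sum_{i=k+1}^n\big(\PP(X_i=1\mid X_1,\dots,X_k)-p_i\big)\Big|\le\vz\quad\text{a.s.}
\end{equation}
Then, with $C_r$ depending only on $r$ and $C$ absolute,
\begin{align}
\mW_r&\le C_r\big(1+\vz\sqrt\lambda\big),&&1\le r<\infty,\label{Wr}\\
d_K&\le C\vz^2\sqrt\lambda/K,&&K\ge5.\label{dK}
\end{align}
\end{thm}

\begin{rem}
For independent trials, \eqref{H} holds with $\vz=\max p_i$. For $m$-dependent trials, $m\ge1$, with $\PP(X_i=1\mid X_1,\dots,X_{i-1})\le q$, it holds with $\vz=mq$. For the visits of a stationary Markov chain with kernel $P$ to a set $A$ of stationary mass $p$, it holds with
$$
\vz=p\vee\sup_{x,l}\Big|\sum_{k=1}^l\big(P^k(x,A)-p\big)\Big|.
$$
\end{rem}

For identically distributed independent trials, smaller tolerances are possible.

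\begin{prop}\label{small}
If the $X_i$ are independent and $p_i=p$, then, with an absolute constant $C$,
\begin{align}
d_2&\le C\big(\sqrt{np^5}+p^{1/3}\big),\label{d2}\\
d_1&\le C\big(\sqrt{np^4}+p\big).\label{d1}
\end{align}
\end{prop}

Together with matching lower bounds, these estimates give the exact order of $\mW_r$ and the threshold for every tolerance.

\begin{thm}\label{sharp}
Let the $X_i$ be independent with $p_i=p\le1/4$ and $np\ge1$.

(1) Up to factors depending only on $r$,
$$
\mW_r\asymp(1\wedge np^2)^{1/r}+\sqrt{np^3}.
$$

(2) Let $p=p(n)\to0$ and $K=K(n)\ge0$. Then $d_K\to0$ if and only if
$$
np^{2K+2}\to0\qquad\text{and}\qquad np^5/(K+1)^2\to0.
$$
If $np^5/(K+1)^2\to\infty$, then $d_K\to1$.
\end{thm}

\begin{rem}
In this setting the paths can be made equal with high probability while $n\ll p^{-2}$. They can be kept within one point while $n\ll p^{-4}$, and within two points while $n\ll p^{-5}$. No larger fixed tolerance extends this range. When $np^3\ge1$, the whole path costs the same order $p\sqrt{np}$ in $L^r$ as its endpoint does in $L^1$, so the factor $\lambda^{-1/2}$ of \cite{BX06} survives. The Poisson process here is not translated, and we make no claim about the conjecture in \cite{LMX} on translated Poisson laws.
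\end{rem}

The proofs use couplings rather than a Stein equation. We read the trials off the Poisson process, occasionally skipping or inserting a point, but do not record when this happens. Given the output, the net number of skipped points is a random rounding of a real number that moves in steps of order $\vz$. This gives \eqref{Wr}. A drift of order $\vz^2$ confines that number at a cost of $\vz^4$ per point in relative entropy, which gives \eqref{dK}. The hidden buffer is in the spirit of Burke's theorem \cite{Bu56}, the drift imitates the Brownian taboo process \cite{K69}, and \eqref{H} is used through Gordin's martingale decomposition \cite{G69}.

\section{The proofs}

Constants $C,c>0$ may change from line to line. They depend only on the moment orders in use, unless stated otherwise. Write $Z_i=\Pi(t_i)-\Pi(t_{i-1})$. Suppose that $X'$ and $Z'$ are vectors on one space whose laws are within $\delta_1$ and $\delta_2$ of those of $(X_i)$ and $(Z_i)$ in total variation. Gluing on maximal couplings gives
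\begin{equation}\label{glue}
d_K\le\PP\Big(\max_k\Big|\sum_{i\le k}(X_i'-Z_i')\Big|>K\Big)+\delta_1+\delta_2.
\end{equation}

A {\it rounding} of $x\in\mathbb R$ is a random variable $Q$ with mean $x$ that is concentrated on two consecutive integers. It satisfies $|Q-x|<1$. Using independent randomization, it can be written as
$$
Q=\lfloor x\rfloor+\bone_{\{V<\theta\}},\qquad\theta=x-\lfloor x\rfloor,
$$
with $V$ uniform on $(0,1)$. The first lemma says that we can change the waiting time for a point while keeping the buffer a rounding.

\begin{lem}\label{step}
Let $Q,V$ be as above, let $\Pi$ be independent of $V$ with first points $\pi_1<\pi_2$, and let $|u|\le1/2$. Define
$$
\tau=\begin{cases}\pi_2,&u\ge0,\ V>1-u,\\ \pi_1,&u\ge0,\ V\le1-u,\\ \pi_1\wedge(V/|u|),&u<0.\end{cases}
$$

(a) $\PP(\tau>t)=e^{-t}(1+ut)_+$, so $\eta=\tau-\log(1+u\tau)$ is standard exponential. Moreover, $\EE\tau=1+\beta u$ with $3/4\le\beta\le1$.

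(b) Given $\tau$, the variable $Q'=Q+\Pi(\tau)-1$ is a rounding of $x'=\EE[Q'\mid\tau]$. We have $\EE x'-x=\EE\tau-1$ and
$$
|x'-x|+|\tau-\eta|\le C|u|(1+\eta)^2.
$$

(c) If $1/4\le x\le3/4$, $|u|\le1/4$ and $0<\alpha\le1$, then $Q''=Q+\Pi(\tau\wedge\alpha)-\bone_{\{\tau\le\alpha\}}$ lies in $\{0,1\}$, and $\EE[Q''\mid\tau>\alpha]=(x+u\alpha)/(1+u\alpha)$.
\end{lem}

\noindent{\bf Proof.} Part (a) is a direct calculation, with $\beta=1$ for $u\ge0$ and $\beta=1-e^{-1/|u|}$ for $u<0$.

For (b), condition on $\tau=t$. If $u\ge0$, then $Q'-\lfloor x\rfloor=\bone_{\{V<\theta\}}+\bone_{\{V>1-u\}}$. This lies in $\{0,1\}$ if $\theta\le1-u$, and in $\{1,2\}$ otherwise. The conditional density of $V$ is proportional to $1$ on $(0,1-u)$ and to $t$ on $(1-u,1)$.

If $u<0$, the conditional law of $V$ is proportional to Lebesgue measure on $(|u|t,1)$, where $Q'=Q$, plus an atom of mass $|u|$ at $|u|t$, where $Q'=Q-1$. Hence $Q'-\lfloor x\rfloor$ lies in $\{0,1\}$ if $|u|t<\theta$, and in $\{-1,0\}$ otherwise.

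In both cases, $\PP(Q'\ne Q\mid\tau=t)$ and the total variation distance from the conditional law of $V$ to the uniform law are at most $C|u|(1+t)$. (This is trivial when $|u|t>1/2$.) Since $\tau\le2\eta$, the bound on $x'-x$ follows. Next, $|\tau-\eta|\le2|u|\eta$ if $u\ge0$ or $|u|\eta\le1/2$, and otherwise $|\tau-\eta|\le\eta\le2|u|\eta^2$. The formula for $\EE x'$ is Wald's identity.

In (c), a point can be skipped only when $Q=0$, and inserted before time $\alpha$ only when $Q=1$. So $Q''\in\{0,1\}$. Also $\PP(Q''=0,\tau>\alpha)=(1-x)e^{-\alpha}$, which gives the formula. \qed

\medskip
The second lemma measures the cost of confining a martingale. Let $(\zeta_j)$ be adapted to $(\cG_j)$ with $\zeta_0=0$, let $v_j\ge\vz$ be predictable, and let $\sigma\ge1$ be a bounded stopping time. Given $h,\kappa>0$, define the {\it confining control} by
\begin{equation}\label{control}
w_j=-\frac{\kappa v_j^2\zeta_{j-1}}{h^2a_j},\qquad a_j=1-\frac{\zeta_{j-1}^2}{h^2}.
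\end{equation}
The control is switched off permanently just before step $j$ if $\kappa v_j>ha_j/2$, and just after step $j$ if $|\zeta_j-\zeta_{j-1}|>ha_j/4$. Once it is off, and also for $j>\sigma$, we set $w_j=0$. Thus $w_j$ is predictable and $|w_j|\le v_j/2$.

\begin{lem}\label{confine}
For each $A\ge1$ there are $\kappa$ and $C_A$ with the following property. Let $0<\vz\le\rho\le1$, $h\ge1/8$ and $m\ge1$. Suppose that $\EE\sum_{j\le\sigma}v_j^{10}\le Am\vz^{10}$ and that, on $\{j\le\sigma\}$,
$$
\EE[\zeta_j-\zeta_{j-1}\mid\cG_{j-1}]=c_j\rho w_j,\qquad
\EE[|\zeta_j-\zeta_{j-1}|^s\mid\cG_{j-1}]\le A\rho v_j^s\quad(s=2,4),
$$
where $c_j\ge1/4$. Then
$$
\PP\Big(\max_{j\le\sigma}|\zeta_j|\ge h\Big)+\rho\,\EE\sum_{j\le\sigma}w_j^2\le C_A\rho m\vz^4/h^2.
$$
\end{lem}

In both applications, one value of $A$ works for all predictable controls with $|w_j|\le v_j/2$, so the choice of $\kappa$ is not circular.

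\medskip
\noindent{\bf Proof.} Constants here depend on $A$. Let $I_j$ indicate that $j\le\sigma$ and that the control has survived step $j-1$. Let $J_j\le I_j$ indicate that it is also on during step $j$. Both are predictable. Put $z_j=\zeta_j/h$, $\delta_j=z_j-z_{j-1}$ and $\Psi(z)=(1-z^2)^{-8}$.

Work on $\{J_j=1\}$. If $|\delta_j|\le a_j/4$, then $1-z^2\ge7a_j/16$ between $z_{j-1}$ and $z_j$, so $\Psi''\le Ca_j^{-10}$ there. If $|\delta_j|>a_j/4$, then $|\Psi'(z_{j-1})\delta_j|\le64a_j^{-10}\delta_j^2$. Taylor's formula gives
$$
\EE\big[(\Psi(z_j)-\Psi(z_{j-1}))\bone_{\{|\delta_j|\le a_j/4\}}\mid\cG_{j-1}\big]
\le\frac{\rho v_j^2}{h^2a_j^{10}}\big(C_1-4\kappa z_{j-1}^2\big),
$$
with $C_1$ independent of $\kappa$. Take $\kappa=C_1+1$. Considering $|z_{j-1}|\ge1/2$ and $|z_{j-1}|<1/2$ separately, the right side is at most $\rho v_j^2h^{-2}(C-a_j^{-10})$. Multiply by $J_j$ and sum. The increments telescope and $\Psi\ge\Psi(0)$, so
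$$
\EE\sum_jJ_jv_j^2a_j^{-10}\le C\,\EE\sum_{j\le\sigma}v_j^2\le Cm\vz^2.
$$
Now $a_1=1$, and $I_{j+1}=1$ implies $J_j=1$ and $a_{j+1}\ge7a_j/16$. Hence $\EE\sum I_ja_j^{-10}\le Cm$. For $s\le5$ we have $(v_j/(\vz a_j))^s\le(v_j/\vz)^{10}+a_j^{-10}$ on $\{I_j=1\}$, so
$$
\EE\sum_jI_j(v_j/a_j)^s\le Cm\vz^s.
$$
By Markov's inequality, the two ways of switching off have probabilities at most $Cm\vz^5/h^5$ and $C\rho m\vz^4/h^4$. If neither occurs, then $|\zeta_j|<h$ for all $j\le\sigma$. Finally, $w_j^2\le I_j\kappa^2h^{-2}(v_j/a_j)^4$. \qed

\bigskip
\noindent{\bf The coupling for Theorem \ref{main}.} We may assume $r\ge2$ and all $p_i>0$.

\smallskip
{\it The spacings.} Continue the sequence beyond $n$ by independent trials with $p_i=\vz$. Let $e_k$ be the sum inside the absolute value in \eqref{H}, with $e_0=0$ and $e_k=0$ for $k\ge n$. Then $S_k-t_k+e_k$ is a martingale. If $\nu$ is the first success after $k$, optional stopping at $\nu\wedge l$ and $l\to\infty$ show that $\nu<\infty$ and
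\begin{equation}\label{OS}
\EE[t_\nu-t_k\mid X_1,\dots,X_k]=1+\EE[e_\nu-e_k\mid X_1,\dots,X_k].
\end{equation}
Let $\nu_j$ be the index of the $j$th success, with $\nu_0=0$. Put $T_j=t_{\nu_j}$, $\xi_j=T_j-T_{j-1}$ and $g_j=-e_{\nu_j}$. Then $g_j$ is a function of $\xi_1,\dots,\xi_j$, $|g_j|\le\vz$, and $T_j-j+g_j$ is a martingale by \eqref{OS}.

Let $\bar F(t)=\PP(\xi_j>t\mid\xi_1,\dots,\xi_{j-1})$. Applying \eqref{OS} at the last $k$ with $t_k\le T_{j-1}+t$ gives
$$
(1-3\vz)\bar F(t)\le\int_t^\infty\bar F(s)\,ds\le(1+3\vz)\bar F(t).
$$
Solving these differential inequalities for the integral, and using $\bar F(0)=1$, we get
\begin{equation}\label{tail}
\frac{1-3\vz}{1+3\vz}\,e^{-t/(1-3\vz)}\le\bar F(t)\le\frac{1+3\vz}{1-3\vz}\,e^{-t/(1+3\vz)}.
\end{equation}
So the conditional quantile function $\phi_j(s)=\inf\{t:\bar F(t)\le e^{-s}\}$ satisfies
\begin{equation}\label{quant}
|\phi_j(s)-s|\le C\vz(1+s).
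\end{equation}

\smallskip
{\it The construction.} Starting from $\Pi$, we now build the $T_j$ together with randomized stopping times $T_j'=\tau_1+\dots+\tau_j$ of $\Pi$. Let $\cG_j$ be generated by $\tau_1,\dots,\tau_j$, and put
$$
Y_j=T_j-T_j',\qquad Q_j=\Pi(T_j')-j,\qquad x_j=\EE[Q_j\mid\cG_j].
$$
Inductively, $T_j$ is $\cG_j$-measurable and $Q_j$ is a rounding of $x_j$ given $\cG_j$. For a constant $\gamma\le1/4$ chosen below, set
$$
u_j=\gamma\sgn(Y_{j-1})(|Y_{j-1}|\wedge1),\qquad v_j=\vz+|u_j|,
$$
and let $w_j$ be any predictable sequence with $|w_j|\le v_j/2$.

At step $j$, the increments of $\Pi$ after $T_{j-1}'$ are independent of everything used so far. Apply Lemma \ref{step} to them, conditionally on $\cG_{j-1}$, with $Q=Q_{j-1}$ and $u=u_j$. This gives $\tau_j$ and $\eta_j$, and keeps $Q_j$ a rounding. Define $\tilde\eta_j$ and $\xi_j$ by
$$
e^{-\eta_j}=e^{-\tilde\eta_j}\big(1+w_j(1-e^{-\tilde\eta_j})\big),\qquad\xi_j=\phi_j(\tilde\eta_j).
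$$
Then $|\tilde\eta_j-\eta_j|\le2|w_j|$. Given $\cG_{j-1}$, the variable $\tilde\eta_j$ has mean $1+w_j/2$ and density
\begin{equation}\label{tilt}
e^{-s}\big(1+w_j(1-2e^{-s})\big),\qquad s>0.
\end{equation}
The $T_j$ determine the trials, and these have exactly the required law when $w\equiv0$. Let $\sigma=S_n+1$, which is the first $j$ with $T_j>\lambda$, and let
$$
\zeta_j=x_j+Y_j+g_j.
$$
Lemma \ref{step} and \eqref{quant} give, with absolute constants,
\begin{gather}
|Y_j-Y_{j-1}|+|\zeta_j-\zeta_{j-1}|\le Cv_j(1+\eta_j)^2,\label{incr}\\
\sgn(Y_{j-1})\,\EE[Y_j-Y_{j-1}\mid\cG_{j-1}]\le C\vz-|u_j|/2,\label{Ydrift}\\
\EE[\zeta_j-\zeta_{j-1}\mid\cG_{j-1}]=\EE[\xi_j-1+g_j-g_{j-1}\mid\cG_{j-1}]=\big(\tfrac12+O(\vz)\big)w_j.\label{zdrift}
\end{gather}
For the last equality, the mean vanishes when $w_j=0$, and we use \eqref{quant}, \eqref{tilt} and $\int_0^\infty s(1-2e^{-s})e^{-s}ds=1/2$.

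\smallskip
{\it From times to counts.} By \eqref{tail} and \eqref{tilt},
$$
\PP(\xi_j>1/4\mid\cG_{j-1})\ge1/40,\qquad\PP(\xi_j\le y\mid\cG_{j-1})\le9\vz+6y.
$$
Let $N_i(y)$ count the $T_j$ in $(T_i,T_i+y]$. Comparison with a negative binomial variable gives $\EE[N_i(y)^s\mid\cG_i]\le C(1+y)^s$. In particular, $\EE\sigma^s\le C\lambda^s$. Put
$$
L_i=\Pi(T_i)-\Pi(T_i')\ \text{ if }Y_i\ge0,\qquad L_i=N_i(-Y_i)\ \text{ if }Y_i<0.
$$
In either case, $L_i\ge4$ requires each of the next four spacings of the relevant process to be at most $|Y_i|$. Applying the moment bound after these four points gives
\begin{equation}\label{L}
\EE[(L_i-3)_+^r\mid\cG_i]\le C(\vz+|Y_i|)^4(1+|Y_i|)^r.
\end{equation}

Let $k\le n$ and $j=S_k$, so that $T_j\le t_k<T_{j+1}$ and $j<\sigma$. Then $\Pi(t_k)\le j+1+Q_{j+1}+L_{j+1}$. If $T_j'\le t_k$, then $\Pi(t_k)\ge j+Q_j$. Otherwise take the least $i\le j$ with $T_i'>t_k$; then $L_i\ge j-i$ and $\Pi(t_k)\ge i-1+Q_{i-1}$. Since $|Q_j|<1+|x_j|$, we conclude that
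\begin{equation}\label{D}
D<5+\vz+\max_{j\le\sigma}|\zeta_j|+\max_{j\le\sigma}|Y_j|+\max_{j\le\sigma}(L_j-3)_+.
\end{equation}

\smallskip
{\it Reduction to small $\vz$.} For a martingale $M$ with $M_0=0$, the inequalities of Burkholder and H\"older give
\begin{equation}\label{BDG}
\EE\max_{j\le\sigma}|M_j|^r\le C\big(\EE\sigma^{r-1}\big)^{1/2}\Big(\EE\sum_{j\le\sigma}|M_j-M_{j-1}|^{2r}\Big)^{1/2}.
\end{equation}
Take $w\equiv0$ and $M_j=T_j-j+g_j$. As $|S_k-t_k|\le1+\max_{j\le\sigma}|T_j-j|$, we get $\EE\max_{k\le n}|S_k-t_k|^r\le C\lambda^{r/2}$. The same bound holds for $\Pi$, so $\mW_r\le C\sqrt\lambda$. This proves \eqref{Wr} and \eqref{dK} when $\vz$ is bounded below. We may therefore assume that $\vz\le\gamma^2$, with $\gamma$ as small as we wish in terms of $r$.

\smallskip
{\it The size of $Y_j$.} Let $q=2r+7$, $y=Y_{j-1}$ and $\hat y=|y|\wedge1$. By Taylor's formula, \eqref{incr} and \eqref{Ydrift},
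$$
\EE[|Y_j|^q\mid\cG_{j-1}]-|y|^q\le q|y|^{q-1}\big(C\vz-\tfrac12\gamma\hat y\big)+C|y|^{q-2}(\vz+\gamma\hat y)^2+C(\vz+\gamma\hat y)^q,
$$
with $C$ independent of $\gamma$. If $\hat y\ge\vz/\gamma^2$, the right side is at most $(C\gamma^2-q\gamma/2)|y|^{q-1}\hat y$. Fix $\gamma$ so small that this is at most $-\gamma|y|^{q-1}\hat y$, and that the factor in \eqref{zdrift} is at least $1/4$. If $\hat y<\vz/\gamma^2$, then $|y|=\hat y$ and every term is $O(\vz^q)$. Summing over $j\le\sigma+1$ gives
$$
\EE\sum_{j\le\sigma}|Y_j|^{q-1}(|Y_j|\wedge1)\le C\lambda\vz^q.
$$
For $1\le s\le q-1$ we have $|y|^s\le\vz^s+\vz^{s-q}|y|^{q-1}\hat y$. Together with \eqref{L}, this yields
\begin{equation}\label{mom}
\EE\sum_{j\le\sigma}\big(|Y_j|^s+v_j^s\big)\le C\lambda\vz^s\quad(1\le s\le2r+6),\qquad
\EE\sum_{j\le\sigma}(L_j-3)_+^r\le C\lambda\vz^4.
\end{equation}

\bigskip
\noindent{\bf Proof of \eqref{Wr}.} Take $w\equiv0$. Then $\zeta$ is a martingale, and \eqref{incr}, \eqref{BDG} and \eqref{mom} give $\EE\max_{j\le\sigma}|\zeta_j|^r\le C\vz^r\lambda^{r/2}$. By \eqref{mom}, the last two terms of \eqref{D} have $L^r$ norms at most $C\vz\lambda^{1/r}$ and $C(\lambda\vz^4)^{1/r}$. Both are at most $C(1+\vz\sqrt\lambda)$. \qed

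\bigskip
\noindent{\bf Proof of \eqref{dK}.} Take $r=4$ and use the control \eqref{control} with $h=(K-4)/4\ge K/20$. By \eqref{incr}, \eqref{zdrift} and \eqref{mom}, Lemma \ref{confine} applies with $\rho=1$ and $m=\lambda$. If the three maxima in \eqref{D} are less than $h$, then $D<5+\vz+3h\le K+1$, so $D\le K$. The lemma and \eqref{mom} therefore give
$$
\PP(D>K)+\EE\sum_jw_j^2\le C\lambda\vz^4/K^2.
$$
By \eqref{tilt} and the chain rule, the relative entropy of $(\tilde\eta_j)_{j\le n+1}$ with respect to independent standard exponentials is at most $\frac13\EE\sum w_j^2$. By Pinsker's inequality, the constructed trials are within $C\vz^2\sqrt\lambda/K$ of the required law in total variation. Now use \eqref{glue} and $d_K\le1$. \qed

\bigskip
\noindent{\bf Proof of \eqref{d2}.} We may assume that $p$ is small. Starting from independent Poisson$(p)$ variables $Z_k$, we construct trials $X_k$, a bit $Q_k$, a reserve $R_k\ge0$ and a filtration $(\cG_k)$ such that
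\begin{equation}\label{cons}
Q_k+R_k=Q_0+\sum_{i\le k}(Z_i-X_i).
\end{equation}
Given $\cG_k$, the variables $Q_k$ and $R_k$ will be independent, with laws Bernoulli$(x_k)$ and Poisson$(y_k)$. Initially $\cG_0$ is trivial, $x_0=1/2$ and $y_0=0$.

Put $\zeta_k=x_k+y_k-1/2$ and $v_k=p+y_{k-1}$. For a small absolute constant $y^*\le1/8$, let $\sigma$ be the first $k$ with $k=n$, $y_k>y^*$ or $|\zeta_k|\ge1/8$. Use the control \eqref{control} with $h=1/8$. After time $\sigma$, draw the trials independently with success probability $p$; \eqref{cons} is required only up to $\sigma$.

At a step $k\le\sigma$, release each unit of $R_{k-1}$ independently with probability $p$. Scatter the released units and $Z_k$ new units uniformly on $[0,\alpha]$, where $\alpha=p(1+y_{k-1})$. Given $\cG_{k-1}$, they form a unit rate Poisson process on $[0,\alpha]$, independent of $Q_{k-1}$ and of the retained units. Choose $u$ so that
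$$
e^{-\alpha}(1+u\alpha)=1-p(1-w_k).
$$
Then $u\alpha=p(y_{k-1}+w_k)+O(p^2)$, so $|u|\le Cv_k\le1/4$. Also $1/4\le x_{k-1}\le3/4$. Apply Lemma \ref{step}(c) with $Q=Q_{k-1}$. Set $X_k=\bone_{\{\tau\le\alpha\}}$ and $Q_k=Q''$, and put the points in $(\tau\wedge\alpha,\alpha]$ into the reserve. Form $\cG_k$ by adjoining $X_k$ and $\tau\wedge\alpha$ to $\cG_{k-1}$. Then \eqref{cons} holds, and the strong Markov property preserves the stated conditional law, with
$$
y_k=(1-p)y_{k-1}+\alpha-\tau\wedge\alpha\le(1-p)y_{k-1}+2pX_k.
$$
Each trial has conditional success probability $p(1-w_k)\le2p$. Therefore
\begin{equation}\label{exp}
\EE\big[e^{y_k/p};\,k\le\sigma\big]\le\prod_{i\ge0}\Big(1+2p\big(e^{2(1-p)^i}-1\big)\Big)\le e^{14}.
\end{equation}

By \eqref{cons}, $\zeta_k-\zeta_{k-1}$ has conditional mean $pw_k$. By Lemma \ref{step}, it is $O(pv_k)$ when $X_k=0$ and $O(v_k)$ when $X_k=1$. So Lemma \ref{confine} applies with $\vz=\rho=p$ and $m=n$. With \eqref{exp}, it gives
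$$
\PP(\sigma<n)+p\,\EE\sum_kw_k^2\le Cnp^5.
$$
By the chain rule and convexity, the relative entropy of the trials with respect to independent Bernoulli$(p)$ variables is at most $2p\,\EE\sum w_k^2\le Cnp^5$. The reserve can grow only when $X_k=1$, so \eqref{exp} also gives
$$
\PP\Big(\max_{k\le\sigma}R_k\ge4\Big)\le\EE\sum_{k\le\sigma}X_ky_k^4\le Cnp^5.
$$
Outside an event of probability $Cnp^5$, the quantity \eqref{cons} thus stays in $\{0,\dots,4\}$ for all $k\le n$.

It remains to centre this range. Prepend an independent segment of $n_0=\lceil p^{-5/3}\rceil$ Bernoulli and Poisson variables, coupled to agree except with probability at most $n_0p^2$. In the Bernoulli segment, change $2-Q_0$ uniformly chosen zeros into ones, if there are that many. Given $Q_0$, the new segment is exchangeable and independent of the later trials. Its total variation distance from the Bernoulli law equals the distance between the laws of the sums, which is $O((n_0p)^{-1/2})=O(p^{1/3})$.

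Apart from the exceptional events, the Poisson path minus the Bernoulli path lies in $\{-2,-1,0\}$ on this segment, and equals $Q_k+R_k-2\in[-2,2]$ afterwards. Pinsker's inequality and \eqref{glue}, applied to the first $n$ coordinates, finish the proof. \qed

\bigskip
\noindent{\bf Proof of \eqref{d1}.} Again let $p$ be small, and put $\ell=\lfloor p^{-2}\rfloor$ and $\Lambda=1+\log(\ell+1)$. We construct vectors $X',Z'$ of length $\ell$ with two properties. First, outside an event of probability $O(p^2)$, their totals agree and their partial sums differ by at most one. Second, their squared Hellinger distances from the Bernoulli and Poisson product laws are $O(p^2)$. This suffices: squared Hellinger distance is subadditive over products, so we may concatenate $\lceil n/\ell\rceil$ independent copies and use \eqref{glue}.

\smallskip
{\it The construction.} Take independent variables $Z_i\sim\text{Poisson}(p)$ and $B_i\sim\text{Bernoulli}(b)$ for $i\le\ell$, where $b=p/(1+p)$. Let $T=\{i:Z_i\ge2\}$. We distinguish two cases.
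\begin{itemize}
\item In the {\it cyclic case}, all $Z_i\le2$. The {\it gaps} are the $|T|$ runs of sites strictly between cyclically consecutive elements of $T$.
\item In the {\it linear case}, one $Z_i$ equals $3$ and the others are at most $2$. The gaps are the $|T|+1$ runs strictly between consecutive elements of $T\cup\{0,\ell+1\}$.
\end{itemize}
Declare failure if neither case holds or if a gap is empty. This has probability $O(p^2)$, and we then put $A=\emptyset$. Otherwise let $A$ consist of $T$ and one independent uniform site from each gap. Define
$$
X_i'=B_i\vee\bone_A(i),\qquad
Z_i'=\begin{cases}Z_i,&i\in T,\\0,&i\in A\setminus T,\\B_i,&\text{otherwise.}\end{cases}
$$
The sites of $T$ and $A\setminus T$ alternate. The difference $X_i'-Z_i'$ is $1$ on $A\setminus T$, is $-1$ where $Z_i=2$, and is $-2$ where $Z_i=3$. This gives the first property.

\smallskip
{\it The law of $Z'$.} Without the zeros planted on $A\setminus T$, this vector would have exactly the Poisson product law. Given $(Z_i)$, planting a zero in a gap of size $g$ has likelihood ratio $\#\{\text{zeros}\}/(g(1-b))$, whose variance is $p/g$. The expected number of gaps of any given size $g\le\ell-2$ is $O(p^2)$, and at most one gap is larger. By subadditivity and convexity, the squared Hellinger distance is $O(p^3\Lambda)$.

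\smallskip
{\it The law of $X'$.} For $I\subset\{1,\dots,\ell\}$, put
$$
f(I)=\PP(I\subset A),\qquad\tilde f(I)=\EE\prod_{i\in I}\big(\bone_A(i)-p^2\big),
$$
and write $\|f\|_{(s)}^2=\sum_{|I|=s}f(I)^2$. Given $A$, the $X_i'$ are independent with means $p+(1-b)(\bone_A(i)-p^2)$. Expand the likelihood ratio in orthogonal products and use $(1-b)^2\le1-p$. The $\chi^2$-divergence of $X'$ from the Bernoulli law then satisfies
\begin{equation}\label{chi}
\chi\le\sum_{s\ge1}p^{-s/2}\|\tilde f\|_{(s)}.
\end{equation}
We show that this is $O(p)$. For $I\ne\emptyset$, split $f=f^{\rm c}+f^{\rm l}$ according to the two cases.

Let $\varphi(x)=2px^{-1/2}$ for integers $x\ge1$, and let $U=\sum_{k\ge1}\varphi^{*k}$. Since $\varphi*\varphi\le Cp^2$, we have $\varphi^{*2k}(x)\le(Cp^2)^kx^{k-1}/(k-1)!$. Convolving once more for the odd powers gives
$$
U(x)\le\varphi(x)+Cp^2\le Cpx^{-1/2},\qquad1\le x\le\ell+1.
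$$
A gap whose chosen site is at distances $x$ and $y$ from the two bounding points has size $x+y-1\ge\sqrt{xy}$. In the cyclic case, the probability of a given pair $(A,T)$ with $T\ne\emptyset$ is at most $\prod_{\rm gaps}p^2/g$. It is therefore at most the product of $\varphi$ over the cyclic spacings of $A$. Each $A$ allows two choices of $T$.

In the linear case, $A$ determines $T$ and has probability at most $|T|p^{-1}\prod_{\rm gaps}p^2/g$. This is at most $p^{-1}$ times the product of $\varphi$ over the spacings of $A\cup\{0,\ell+1\}$. Summing over $A\supset I$, where $|I|=s$, we obtain
$$
f^{\rm c}(I)\le2\prod_{j=1}^sU(x_j),\qquad f^{\rm l}(I)\le p^{-1}\prod_{j=1}^{s+1}U(x_j').
$$
Here $x_j$ are the cyclic spacings of $I$, and $x_j'$ are the spacings of $I\cup\{0,\ell+1\}$. Singling out the largest part shows that $\sum_{x_1+\dots+x_s=\ell}\prod x_j^{-1}\le s^2\Lambda^{s-1}/\ell$, and likewise with $\ell+1$. Hence
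\begin{equation}\label{fs}
\|f^{\rm c}\|_{(s)}^2\le(Cp^2\Lambda)^s,\qquad\|f^{\rm l}\|_{(s)}^2\le p^2(Cp^2\Lambda)^s.
\end{equation}

For $s=1,2$ we need to remove the logarithm from the first bound. By rotation invariance,
$$
f^{\rm c}(\{i\})=2\,\PP(i\in T,\text{ cyclic case, no failure})=p^2+O(p^3).
$$
With \eqref{fs}, this shows that the term $s=1$ of \eqref{chi} is $O(p^{3/2}\Lambda^{1/2})$.

Next let $i,j$ be at cyclic distance $x\le\ell/2$. Configurations with a point of $A$ inside the short arc contribute at most $2(U(x)-\varphi(x))U(\ell-x)\le Cp^4$ to $f^{\rm c}(\{i,j\})$. In the remaining configurations, one of $i,j$ lies in $T$ and the other is the chosen site of the adjacent gap. With the convention $U(0)=1$, these contribute at most
$$
2\sum_{y=1}^{\ell-x}\frac{p^2}{x+y-1}\,U(\ell-x-y)\le Cp^4\log(e\ell/x),
$$
as one sees by splitting the sum at $y=\ell/4$. Thus $\|f^{\rm c}\|_{(2)}^2\le C\ell^2p^8\le Cp^4$.

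Writing $n_s=p^{-s/2}\|f\|_{(s)}$, we have shown that
$$
n_0=1,\qquad n_1\le Cp^{1/2},\qquad n_2\le Cp,\qquad n_s\le(Cp\Lambda)^{s/2}\quad(s\ge3).
$$
Finally, $\tilde f(I)=\sum_{J\subset I}(-p^2)^{|I\setminus J|}f(J)$. Apply the Cauchy--Schwarz inequality to the terms with $|J|=k$, and note that each such $J$ lies in at most $\ell^{s-k}$ sets of size $s$. This gives
$$
p^{-s/2}\|\tilde f\|_{(s)}\le2^{s/2}\sum_{k=0}^sp^{(s-k)/2}n_k.
$$
The sum over $s\ge2$ is $O(p)$. So $\chi^2=O(p^2)$, and $\chi^2$ bounds the squared Hellinger distance. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{sharp}.} For an integer $\ell$ with $L=\ell p\ge1$, let $f_L(x)=\sqrt{L+(x-L)^2}$. This function is convex and $1$-Lipschitz. We claim that
\begin{equation}\label{gap}
\EE f_L(Z_1+\dots+Z_\ell)-\EE f_L(X_1+\dots+X_\ell)\ge cp\sqrt L.
\end{equation}
Replace the summands one at a time, taking them all independent, and let $W$ be the sum of the other $\ell-1$. Let $\Delta$ denote the forward difference. For integers $y\ge0$, convexity gives
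$$
f_L(W+y)\ge f_L(W)+y\Delta f_L(W)+(y-1)_+\Delta^2f_L(W),
$$
with equality for $y=0,1$. So each replacement gains at least $\EE(Z_1-1)_+\,\EE\Delta^2f_L(W)$. The first factor is at least $p^2/3$. The second is at least $c/\sqrt L$, because $\PP(|W-L|\le2\sqrt L)\ge1/2$. This proves \eqref{gap}.

Also, $Z_i\ge2K+2$ forces $D>K$, so
\begin{equation}\label{mult}
d_K\ge1-\big(1-\PP(Z_1\ge2K+2)\big)^n.
\end{equation}

(1) By \eqref{gap} with $\ell=n$, we have $\mW_r\ge c\sqrt{np^3}$. By \eqref{mult}, $\mW_r^r\ge d_0\ge c(1\wedge np^2)$. The upper bound is \eqref{Wr} when $np^2\ge1$. When $np^2<1$, couple each pair $(X_i,Z_i)$ independently by quantiles. Then $\EE|X_i-Z_i|\le\EE|X_i-Z_i|^r\le Cp^2$, and Rosenthal's inequality for non-negative summands gives $\EE D^r\le Cnp^2$.

(2) Sufficiency follows from Le Cam's inequality for $K=0$, from Proposition \ref{small} for $1\le K\le4$, and from \eqref{dK} for $K\ge5$. The first condition is necessary for $K\le1$ by \eqref{mult}, and for $K\ge2$ it follows from the second. It remains to treat a subsequence along which $np^5/K_1^2\ge\delta>0$, where $K_1=K+1$.

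Take $\ell=\lceil C_0K_1^2p^{-3}\rceil$, with $C_0$ so large that the right side of \eqref{gap} is at least $4K_1$. Form $M=\lfloor n/\ell\rfloor$ consecutive blocks of length $\ell$; eventually $M\ge c\delta p^{-2}$. Let $F_X$ and $F_Z$ be the sums of $f_L$ over the block totals of $(X_i)$ and $(Z_i)$. Then
$$
\EE F_Z-\EE F_X\ge4K_1M,\qquad\text{while}\qquad|F_Z-F_X|\le2KM\ \text{ on }\{D\le K\}.
$$
After division by $\sqrt L$, the summands of both statistics have bounded fourth moments and converge in law to $\sqrt{1+G^2}$, with $G$ standard normal. Lyapunov's central limit theorem therefore applies to both. Since $K_1M/\sqrt{ML}\ge c\sqrt\delta$, each of the events
$$
\{F_X\le\EE F_X+K_1M\},\qquad\{F_Z\ge\EE F_Z-K_1M\}
$$
has probability at least $\PP(G\le c\sqrt\delta)-o(1)$. On their intersection $D>K$, whatever the coupling. Hence $\liminf d_K\ge\PP(|G|\le c\sqrt\delta)>0$ along the subsequence. This proves necessity, and letting $\delta\to\infty$ proves the last assertion. \qed

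\begin{thebibliography}{KMT75}
\bibitem[BB92]{BB92} A. D. Barbour and T. C. Brown. Stein's method and point process approximation. {\it Stochastic Process. Appl.} 43 (1992), 9--31.
\bibitem[BH84]{BH84} A. D. Barbour and P. Hall. On the rate of Poisson convergence. {\it Math. Proc. Cambridge Philos. Soc.} 95 (1984), 473--480.
\bibitem[BX06]{BX06} A. D. Barbour and A. Xia. On Stein's factors for Poisson approximation in Wasserstein distance. {\it Bernoulli} 12 (2006), 943--954.
\bibitem[Bro83]{B83} T. C. Brown. Some Poisson approximations using compensators. {\it Ann. Probab.} 11 (1983), 726--744.
\bibitem[Bur56]{Bu56} P. J. Burke. The output of a queuing system. {\it Oper. Res.} 4 (1956), 699--704.
\bibitem[Gor69]{G69} M. I. Gordin. The central limit theorem for stationary processes. {\it Soviet Math. Dokl.} 10 (1969), 1174--1176.
\bibitem[Kni69]{K69} F. B. Knight. Brownian local times and taboo processes. {\it Trans. Amer. Math. Soc.} 143 (1969), 173--185.
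\bibitem[KMT75]{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. {\it Z. Wahrsch. Verw. Gebiete} 32 (1975), 111--131.
\bibitem[LC60]{LC60} L. Le Cam. An approximation theorem for the Poisson binomial distribution. {\it Pacific J. Math.} 10 (1960), 1181--1197.
\bibitem[LMX20]{LMX} Z.-W. Liao, Y. Ma and A. Xia. On Stein's factors for Poisson approximation in Wasserstein distance with non-linear transportation costs. arXiv:2003.13976 (2020).
\bibitem[Ruz01]{R01} P. S. Ruzankin. On the Poisson approximation of the binomial distribution. {\it Siberian Math. J.} 42, no. 2 (2001).
\bibitem[RB20]{RB20} P. S. Ruzankin and I. S. Borisov. On the rate of Poisson approximation to Bernoulli partial sum processes. {\it Statist. Probab. Lett.} 162 (2020), 108754.
\bibitem[Ser75]{S75} R. J. Serfling. A general Poisson approximation theorem. {\it Ann. Probab.} 3 (1975), 726--731.
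\end{thebibliography}
\end{document}
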